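# Sequential Lotteries and Consumer Learning: Optimal Mechanisms with Binary Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces a risk-neutral buyer whose value is $0$ or $v$ and who can privately learn about it at a cost. We let the seller resolve lotteries in stages, with the buyer free to learn before each stage. For smooth, steep, uniformly posterior-separable costs, the optimal revenue is given by a biconcave envelope. For entropy costs we compute this envelope. The optimum is approached by *ascending raffles*, which sell chances of winning the product one after another at rising unit prices. Either a posted price is optimal or no finite mechanism is. With unit entropy cost, prior $e^{-av}$ and $v\to\infty$, the optimal share of first-best surplus tends to $(1-a/n)_+^n$ with $n$ rounds, and to $e^{-a}$ with no bound on rounds. Each additional round can therefore multiply revenue by an unbounded factor, although the best static menu is a posted price. Under conclusive good-news Poisson learning, equally fast before and after purchase, two tickets suffice. They beat the deterministic refund mechanism of Lyu (2024) near every prior at which it switches between no returns and free returns.

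## 1 Introduction

A retailer sometimes refunds a purchase and lets the customer keep the product. A video game may sell an item through repeated draws, with a guarantee after the last one. In both cases the customer faces a lottery while he may still be finding out whether he wants what is being sold.

Lyu (2024) asks whether a seller gains from such lotteries when the buyer learns gradually. In her model a lottery is drawn when the buyer requests a return, after he has finished learning. She finds that the optimal mechanism does not use it. In this paper, we also let the seller choose *when* lotteries are resolved, and we optimize over all finite exchanges of messages. This changes the answer.

Consider a seller (she) and a buyer (he) whose value is $v$ with probability $\mu_0$ and zero otherwise. The buyer will pay a high price only after he has gathered favorable evidence. He will gather it only if he expects a reward. In a static menu, the reward must cover the cost of all the evidence. The seller can instead ask for a little evidence and reward it with a cheap chance of winning the product, drawn immediately. A winner stops learning and needs no further reward. A loser is now optimistic enough to be asked for more evidence and a higher price. We call a sequence of such offers a *raffle*.

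Our first result (Theorem 1) covers uniformly posterior-separable costs that are smooth and steep. It reduces the seller's problem to the choice of two martingales that move in turn. One is the buyer's belief, and the other indexes his incentives. The optimal revenue is given by the smallest function that is concave in each variable separately and lies above a transfer function.

Our main results solve this problem for entropy costs. Theorem 2 shows that, for every prior and value, raffles with rising unit prices approach the optimal revenue. Unless a posted price is optimal, no finite mechanism attains that revenue. Theorem 3 measures the value of each round when the high value is large and rare. Let money be measured in units of the information cost, and let $\mu_0=e^{-av}$ with $v\to\infty$. The seller's share of the first-best surplus converges to
$$
\left(1-\frac an\right)_+^n\ \text{ with $n$ rounds},\qquad e^{-a}\ \text{ with no bound on rounds}.
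$$
At $a=1$, every static menu earns a vanishing share, two rounds earn $1/4$, and the optimum is $1/e$.

Finally, Theorem 4 solves the baseline Poisson model of Lyu (2024) over the same class of mechanisms. One lottery ticket followed by one posted price is optimal. It earns strictly more than her optimal mechanism near each prior where that mechanism switches between deterring and encouraging learning.

**Related literature.** Mensch (2022) studies buyers who acquire information once, after seeing the mechanism, and reduces the design problem to persuasion along a "contour." The one-round case of Theorem 1 is his reduction for one buyer and two values. Our additional rounds let the seller move the buyer randomly between contours. Mensch, Ravid and Thereze (2026) study quality menus with the same one-round timing. Our use of supporting lines follows these papers and the Lagrangian lemma of Caplin, Dean and Leahy (2022).

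The closest precedent for resolving a lottery before the agent learns is Terstiege (2011). In the tradition of Crémer and Khalil (1992), he shows that a principal who must deter information gathering before a contract is signed may optimally solicit it at random afterward. The same force appears in Theorem 4. Our contribution is the optimum over all finite protocols when learning is gradual, and the sharp value of each round. Compte and Jehiel (2007) show that dynamic auctions can help because bidders observe competition before learning, whereas our buyer has no competitors. Li and Libgober (2023) compare static and dynamic incentives to learn when the state is contractible.

Sequences of lotteries also arise for other reasons. Gan (2023) derives loot boxes with a final guarantee from probability weighting. Deng, Mao, Sivan and Wang (2021) obtain large gains from adaptive lotteries for an impatient buyer. Our buyer maximizes expected utility, does not discount, and has no initial private information. Alternating martingales are the bi-martingales of Aumann and Hart (1986, 2003), and bounding them by biconcave functions is the method of Burkholder (1984).

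Section 2 presents the model and Section 3 the reduction. Sections 4 and 5 treat entropy costs, and Section 6 treats Poisson learning. Section 7 discusses interpretation and scope. Proofs not given in the text are in the Appendix.

## 2 Model

The seller has one indivisible product and zero cost. The buyer's value is $v>0$ with probability $\mu_0\in(0,1)$ and zero otherwise. Neither party initially knows it. Both are risk neutral, and there is no discounting.

### 2.1 Mechanisms

The seller commits to an *$n$-round mechanism*. In each round the buyer may learn privately and then sends a message from a finite set. In each round but the last, the seller answers with a reply drawn from a finitely supported distribution. Message sets and reply distributions may depend on the transcript so far. The complete transcript determines an allocation probability $x\in[0,1]$ and a transfer $t\in\mathbb R$. One first-round message lets the buyer walk away with $(x,t)=(0,0)$.

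The buyer maximizes his expected value from the product, less transfers and learning costs. Ties are broken in the seller's favor. Let $R_n$ be the supremum of revenue over $n$-round mechanisms, and let $R_\infty=\sup_n R_n$.

A one-round mechanism is a menu. When learning is equally fast before and after purchase, a refund mechanism in the sense of Lyu (2024) is a menu with three options: walk away, request a return, or keep the product.

**Definition 1.** A *raffle* is a list of tickets $(\pi_1,t_1),\dots,(\pi_n,t_n)$ with $\pi_n=1$. Ticket $i$ costs $t_i$ and wins the product with probability $\pi_i$. Tickets are offered in order and drawn immediately, until the buyer wins or declines one. The raffle is *ascending* if $0<t_1/\pi_1<\dots<t_n/\pi_n$.

A raffle with one ticket is a posted price.

### 2.2 The buyer's learning

In Sections 3–5, a buyer with belief $\mu$ may choose any finitely supported distribution of posteriors $\nu\in(0,1)$ with mean $\mu$, at cost $\mathbb E[c(\nu)]-c(\mu)$. We assume that $c$ is *smooth and steep*: it is twice continuously differentiable, $c''>0$, and $c'$ maps $(0,1)$ onto $\mathbb R$.

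Entropy costs satisfy this assumption. So does the cost induced by observing a Brownian signal at a constant flow cost (Morris and Strack, 2019). Section 6 uses Poisson learning instead.

## 3 Implementable mechanisms

For $z\in\mathbb R$, define the *quitting belief* and the *purchase belief* by
$$
q(z)=(c')^{-1}(z),\qquad Q(z)=q(z+v).
$$
Define the *transfer function* and the convex conjugate of $c$ by
$$
T(\mu)=\mu c'(\mu)-c(\mu),\qquad c^*(z)=\max_\mu\{z\mu-c(\mu)\}=T(q(z)).
$$
Since $(c^*)'=q$, the function $c^*$ is increasing and strictly convex. The seller's problem lives on the band
$$
\mathcal B=\{(\mu,z): q(z)\le\mu\le Q(z)\}=\{(\mu,z):0\le c'(\mu)-z\le v\}.
$$

**Definition 2.** An *$n$-round plan* from $(\mu_0,z_1)\in\mathcal B$ draws finitely supported variables $\mu_1,z_2,\mu_2,\dots,z_n,\mu_n$ in that order. Given the past, $\mu_i$ has mean $\mu_{i-1}$ and $z_{i+1}$ has mean $z_i$. All pairs $(\mu_{i-1},z_i)$ and $(\mu_i,z_i)$ lie in $\mathcal B$.

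Only one coordinate moves at a time, so
$$
\mathbb E[\mu_nz_n]=\mu_0z_1.\tag{1}
$$
Let $J_n(\mu_0,z_1)$ be the supremum of $\mathbb E[T(\mu_n)]$ over these plans, and let $J=\sup_nJ_n$. A function on $\mathcal B$ is *biconcave* if it is concave in each variable separately.

**Theorem 1.** *Suppose $c$ is smooth and steep. Then*
$$
R_n=\sup_z\{J_n(\mu_0,z)-c^*(z)\},\qquad R_\infty=\sup_z\{J(\mu_0,z)-c^*(z)\},
$$
*where $z$ ranges over $[c'(\mu_0)-v,c'(\mu_0)]$. Moreover, $J$ is the smallest biconcave function on $\mathcal B$ with $J(\mu,z)\ge T(\mu)$.*

*Proof.* We first obtain a plan from a mechanism. For an incomplete transcript $H$ after which the buyer is about to learn, let $\Phi_H(\mu)$ be his continuation value minus $c(\mu)$. For a complete transcript, let $\Phi_H(\mu)=vx\mu-t-c(\mu)$. We show by backward induction that $\Phi_H$ is concave and differentiable, with $(\mu,-\Phi_H'(\mu))\in\mathcal B$. This is clear for complete transcripts.

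For a message $j$, let $\Phi_{Hj}$ be the average of the next functions over the seller's replies. It inherits the three properties. The function $\Phi_H$ is the concave envelope of $\Psi=\max_j\Phi_{Hj}$. For every $z$, the function $\Psi(\nu)+z\nu$ is strictly increasing below $q(z)$ and strictly decreasing above $Q(z)$. Its maximizers therefore form a nonempty compact set $A(z)\subset[q(z),Q(z)]$.

Let $-z$ be a supergradient of $\Phi_H$ at $\mu$. Then $\mu$ lies in the convex hull of $A(z)$. Otherwise a small rotation of the supporting line would lower it at $\mu$ while keeping it above $\Psi$. Thus $(\mu,z)\in\mathcal B$, optimal experiments exist, and all of them are supported in $A(z)$. If $\nu\in A(z)$ and message $j$ is optimal at $\nu$, then $\nu$ maximizes $u\mapsto\Phi_{Hj}(u)+zu$, so
$$
z=-\Phi_{Hj}'(\nu).\tag{2}
$$
Any one optimal experiment therefore determines $z$. The supergradient is unique, which completes the induction.

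Follow an optimal strategy. Let $\mu_i$ be the belief when message $i$ is sent, and put $z_i=-\Phi_H'(\mu_{i-1})$ at the start of round $i$. By (2), these variables form a plan, and $vx=c'(\mu_n)-z_n$. By (1), the buyer's payoff is
$$
U=\mathbb E[T(\mu_n)]-\mu_0z_1+c(\mu_0)-\mathbb E[t].
$$
He can walk away, so the initial function $\Phi_H$ lies above $-c$. So does its tangent at $\mu_0$, which gives $U-c(\mu_0)+\mu_0z_1\ge c^*(z_1)$. Hence
$$
\mathbb E[t]\le\mathbb E[T(\mu_n)]-c^*(z_1).\tag{3}
$$

Conversely, fix a plan. In round $i$, let the buyer report one of the values of $\mu_i$ that the plan allows, and let the seller draw $z_{i+1}$ according to the plan. Set
$$
x=\frac{c'(\mu_n)-z_n}{v},\qquad t=T(\mu_n)-c^*(z_1).
$$
Walking away is the same as reporting $q(z_1)$ with $z$ held fixed. If the buyer's true final belief is $\nu$, convexity of $c$ gives
$$
vx\nu-t-c(\nu)\le c^*(z_1)-z_n\nu,
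$$
with equality when $\nu=\mu_n$. Under every strategy, his true belief and $z$ are martingales that move in turn. The right side therefore always has expectation $c^*(z_1)-z_1\mu_0$. Following the plan is optimal, and (3) holds with equality.

Finally, every biconcave function above $T$ bounds each $J_n$, by Jensen's inequality at each move. The function $J$ lies above $T$, and it is finite because revenue is at most $\mu_0v$. It is biconcave because a move in either coordinate, followed by plans from the resulting points, is again a plan. ∎

The strict convexity of $c^*$ is one source of gain from lotteries. If two values of $z$ are both optimal with one round, starting at their average and drawing one of them is strictly better.

Raffles correspond to particularly simple plans. A *staircase* consists of numbers $z_1<\dots<z_n$ and $b_1<\dots<b_n$ such that
$$
q(z_1)\le\mu_0\le b_1,\qquad q(z_{i+1})<b_i<Q(z_i)\ \ (i<n),\qquad b_n=Q(z_n).
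$$
In round $i$ of the associated plan, the belief moves to $q(z_i)$, where the buyer quits, or to $b_i$. From $b_i$, for $i<n$, the index moves to $c'(b_i)-v$, where he wins, or to $z_{i+1}$. Nothing moves after he quits or wins.

**Lemma 1.** *Given a staircase, set $\pi_n=1$, $t_n=T(b_n)-c^*(z_n)$, and, for $i<n$,*
$$
\pi_i=\frac{z_{i+1}-z_i}{z_{i+1}+v-c'(b_i)},\qquad t_i=\pi_iT(b_i)+(1-\pi_i)c^*(z_{i+1})-c^*(z_i).
$$
*This raffle is ascending. Every best response follows the staircase, and the revenue is $\mathbb E[T(\mu_n)]-c^*(z_1)$.*

## 4 The optimal mechanism with entropy costs

In this section and the next,
$$
c(\mu)=\mu\ln\mu+(1-\mu)\ln(1-\mu).
$$
Setting the cost coefficient to one only fixes the unit of money. We have
$$
c'(\mu)=\ln\frac{\mu}{1-\mu},\qquad T(\mu)=-\ln(1-\mu),\qquad c^*(z)=\ln(1+e^z).
$$
Because $T$ is convex, $J_1$ is its chord:
$$
J_1(\mu,z)=c^*(z)+B_0(z)(\mu-q(z)),\qquad B_0=\frac{T(Q)-T(q)}{Q-q}.
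$$

**Proposition 1.** *With entropy costs, the equation $B_0(z)(1-2q(z))=1$ has at most one solution, and it has none if $v\le\ln3$. If it has none, then $J=J_1$.*

*If it has a solution $z^*$, there is a continuous, strictly increasing function $b$ on $(-\infty,z^*]$, with $q<b<Q$ below $z^*$ and $b(z^*)=Q(z^*)$, such that*
$$
J(\mu,z)=\begin{cases}
J_1(\mu,z),& z\ge z^*,\\
c^*(z)+B(z)(\mu-q(z)),& z<z^*,\ \mu\le b(z),\\
T(\mu)+s(\mu)\,(v+z-c'(\mu)),& z<z^*,\ \mu\ge b(z).
\end{cases}\tag{4}
$$
*The functions $b$, $B$ and $s$ are traced out by a stable branch of the system (6)–(7) in the Appendix. They do not depend on the prior.*

The curve $\mu=b(z)$ separates two regions. In the *learning region*, $\mu\le b(z)$, the buyer learns until he quits or reaches the curve. In the *lottery region*, $\mu\ge b(z)$, the seller draws a lottery that either awards the product or moves the state to the curve. On the curve itself, the two kinds of move alternate in arbitrarily small steps until $z$ reaches $z^*$.

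**Theorem 2.** *With entropy costs, the following hold for every $v>0$ and $\mu_0\in(0,1)$.*

1. *A posted price is optimal among one-round mechanisms.*
2. *There is a constant $C=C(v,\mu_0)$ such that, for every $n$, an ascending raffle with at most $n$ tickets earns at least $R_\infty-C/n^2$.*
3. *Either a posted price earns $R_\infty$, or no finite-round mechanism does. The first case holds for all priors if $v\le\ln3$. For each fixed prior, the second holds when $v$ is sufficiently large.*

The seller therefore never needs to offer a choice among lotteries, pay the buyer, or ask him to commit to future payments. One take-it-or-leave-it offer per round is enough, although she may benefit from arbitrarily many rounds.

## 5 The value of an additional round

We now compare revenue with the first-best surplus $\mu_0v$. Write $u_+=\max\{u,0\}$.

**Theorem 3.** *With entropy costs, let $v\to\infty$ and $\mu_0\to0$ so that $v^{-1}\ln(1/\mu_0)\to a\in(0,\infty)$. Then, for every fixed $n$,*
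$$
\frac{R_n}{\mu_0v}\longrightarrow\left(1-\frac an\right)_+^n,\qquad \frac{R_\infty}{\mu_0v}\longrightarrow e^{-a}.
$$
*In particular, for every $n$, the ratio $R_{n+1}/R_n$ is unbounded over values and priors.*

Before a high-value buyer will pay nearly $v$, he must raise his log odds by about $av$. The expected cost of doing so is about a fraction $a$ of the first-best surplus. A static menu must leave him that fraction, and so earns $(1-a)_+$.

A raffle divides the evidence into $n$ equal parts. Each of the first $n-1$ parts is rewarded with a cheap ticket that wins with probability about $a/n$. The last is rewarded with a discount of $a/n$ on the full price. A high-value buyer reaches the last ticket with probability about $(1-a/n)^{n-1}$ and then pays about $(1-a/n)v$. The theorem shows that no other use of $n$ rounds does better in the limit.

## 6 Good-news learning

We return to the baseline technology of Lyu (2024). Learning costs $k$ per unit of time. Conclusive good news arrives at rate $\lambda$ if the value is $v$, and never otherwise. The buyer may learn at this rate before every message. Put $\kappa=k/\lambda$. We assume $\mu_0(1-\mu_0)v>\kappa$, since otherwise the price $\mu_0v$ extracts the whole surplus.

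Let $L_0=\mu_0/(1-\mu_0)$. Suppose the buyer learns until news arrives or his odds fall to $L\le L_0$. The probability of news and the expected cost are
$$
D(L)=(1-\mu_0)(L_0-L),\qquad K(L)=(1-\mu_0)\kappa\left(L_0-L+\ln\frac{L_0}{L}\right).
$$
If news earns him $\sigma\ge0$ and stopping without news earns him zero, his option value is
$$
\phi(\sigma)=\max_{0<L\le L_0}\{\sigma D(L)-K(L)\}.
$$
It is zero for $\sigma\le\sigma_0:=\kappa/\mu_0$. For $\sigma\ge\sigma_0$, the maximizer is $L=\kappa/(\sigma-\kappa)$, and $\phi'(\sigma)=D(L)<\mu_0$. Thus
$$
d(\sigma)=\sigma-\phi(\sigma)
$$
is an increasing concave bijection of $[0,\infty)$, strictly concave above $\sigma_0$.

Define $\sigma_D\in(\sigma_0,v)$ by $d(\sigma_D)=(1-\mu_0)v$. The highest price that deters learning is $p_D=v-\sigma_D$. A price $v-\sigma$ with $\sigma\in[\sigma_0,\sigma_D)$ earns $(v-\sigma)\phi'(\sigma)$. These are Lyu's no-return and free-return mechanisms.

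For $\pi\in[0,1]$ and $\sigma\in[\sigma_0,\sigma_D]$, define
$$
G(\pi,\sigma)=\pi\sigma_D+(1-\pi)\sigma-d^{-1}\big(\pi d(\sigma_D)+(1-\pi)d(\sigma)\big).
$$
By concavity, $G\ge0$, with strict inequality if $0<\pi<1$ and $\sigma<\sigma_D$.

**Theorem 4.** *In this Poisson model,*
$$
R_\infty=R_2=\max_{\pi\in[0,1],\ \sigma\in[\sigma_0,\sigma_D]}\big\{\pi p_D+(1-\pi)(v-\sigma)\phi'(\sigma)+G(\pi,\sigma)\big\}.\tag{5}
$$
*An optimal mechanism sells a ticket that wins with probability $\pi$ for the price $\pi p_D+G(\pi,\sigma)$, and offers a loser the product at the price $v-\sigma$.*

*If deterrence and the best free-return price earn the same revenue at some prior, then (5) strictly exceeds the revenue of every posted price in a neighborhood of that prior.*

Theorem 2 of Lyu (2024) shows that, within her class, free returns are optimal on a closed interval of priors and no returns are optimal elsewhere. The interval is nonempty when $\kappa$ is small. The last statement of Theorem 4 applies at both of its endpoints.

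The term $G$ is the gain from charging for a lottery before resolving it. Winners and losers want different amounts of information. A buyer who learns in advance cannot adapt to the draw, so his threat to learn before paying is weaker.

For example, take $v=1$, $\kappa=0.01$ and $\mu_0=0.075$. The best posted price earns about $0.0313$, while $\pi=1/2$ and $\sigma=0.36$ in (5) give about $0.0324$.

## 7 Discussion

**Raffles as refund policies.** The seller can collect $t_1+\dots+t_n$ at purchase and hold the first draw. After losing draw $i$, the buyer may return the product for the refund $t_{i+1}+\dots+t_n$ or go on to the next draw. If he wins draw $i$, he receives that same refund and keeps the product. A raffle is thus a declining refund schedule combined with randomly granted returnless refunds.

**Return windows.** Theorem 4 remains true if the seller can cap the time spent learning in every round after the first. Its proof uses two deviations. One involves learning only before the first message. The other replaces the odds $L$ by $\min\{L_0,L+\varepsilon(1+L)\}$. The ratio of the new odds to the old is decreasing in $L$, so this deviation weakly shortens every spell of learning.

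**Scope.** All results concern one buyer with values $0$ and $v$. The unbounded ratios in Theorem 3 use priors that tend to zero. For costs other than entropy, including Brownian sampling, Theorem 1 characterizes the optimal revenue, but we have not determined whether raffles approach it.

## Appendix

### Proof of Lemma 1

Let $W_i(\nu)=c(\nu)+c^*(z_i)-z_i\nu$. We show by backward induction that the buyer's value before ticket $i$ is at most $W_i$.

Quitting yields $0\le W_i(\nu)$, with equality only at $\nu=q(z_i)$. Owning the product yields
$$
v\nu\le c(\nu)+T(b_i)-(c'(b_i)-v)\nu,
$$
with equality only at $\nu=b_i$. Average this bound and $W_{i+1}$ with weights $\pi_i$ and $1-\pi_i$, and subtract $t_i$. The result is $W_i$, so buying also yields at most $W_i$. Since $W_i-c$ is affine, learning cannot improve on this bound. The staircase attains equality at every step, and the equality conditions force it. The expected payments telescope to $\mathbb E[T(\mu_n)]-c^*(z_1)$.

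For $n=1$, the price is positive because $T$ is increasing. For $n\ge2$, put $l_i=c'(b_i)$. Let $\chi_i$ be the affine function that agrees with $c^*$ at $z_i$ and $z_{i+1}$, and put $\chi_n=\chi_{n-1}$. Then
$$
t_i/\pi_i=c^*(l_i)-\chi_i(l_i-v)\ge c^*(l_i)-c^*(z_i)>0.
$$
By strict convexity, $c^*(l)-\chi_i(l-v)$ is strictly increasing for $l\ge z_{i+1}$. Also $\chi_{i+1}\le\chi_i$ to the left of $z_{i+1}$. Since $z_{i+1}<l_i<l_{i+1}\le z_{i+1}+v$, the unit prices strictly increase. ∎

### Proof of Proposition 1

Write $h(u)=u(1-u)$. Then $q'=h(q)$, $Q'=h(Q)$, and $T'(u)h(u)=u$.

**Step 1: posted prices.** Differentiation gives $B_0'=1-B_0(1-q-Q)$. Let $\eta=1-B_0(1-2q)$. The derivative $\partial_{zz}J_1$ is affine in $\mu$. Its values at $\mu=Q$ and $\mu=q$ are
$$
-h(Q)\,\eta\qquad\text{and}\qquad -h(q)\,[\eta+2B_0(Q-q)].
$$
Thus $\partial_{zz}J_1\le0$ wherever $\eta\ge0$.

The number $1/B_0$ is the logarithmic mean of $1-q$ and $1-Q$, so it lies strictly between their geometric and arithmetic means. At a zero of $\eta$, therefore,
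$$
\sqrt{(1-q)(1-Q)}<1-2q<1-\frac{q+Q}{2}.
$$
The first inequality gives
$$
e^v=\frac{Q(1-q)}{q(1-Q)}>\frac{(3-4q)(1-q)}{(1-2q)^2}>3.
$$
The second gives $Q-q<2q<2B_0h(q)$. At such a zero we also have $B_0'=B_0(Q-q)$, and hence
$$
\eta'=2B_0h(q)-(Q-q)>0.
$$

Since $\eta>0$ when $q\ge1/2$, there are two cases. If $\eta$ has no zero, $J_1$ is biconcave and $J=J_1$. Otherwise $v>\ln3$, and $\eta$ has a unique zero $z^*$, with $\eta<0$ below it and $\eta>0$ above it. Assume the second case from now on.

**Step 2: a differential system.** Consider five real variables $(l,z,B,s,m)$, and abbreviate
$$
b=q(l),\qquad q=q(z),\qquad \Delta=b-q,\qquad y=v+z-l.
$$
The *contact equations* are
$$
T(q)+B\Delta=T(b)+sy,\qquad q+m\Delta-Bh(q)=s,\qquad B=\frac{b-s}{h(b)}+my.\tag{6}
$$
Define
$$
P(u)=(2m-1)h(u)+(1-2u)\big(u-s-m(u-b)\big).
$$
This is a quadratic in $u$ with leading coefficient $-1$. Put $\beta=P(b)/h(b)$, and consider the smooth system
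$$
\dot l=yP(q),\qquad \dot z=\Delta\beta,\qquad \dot m=P(q)\beta,\qquad \dot B=m\dot z,\qquad \dot s=m\dot b,\tag{7}
$$
where $\dot b=h(b)\dot l$.

Let $e_1,e_2,e_3$ be the left sides minus the right sides in (6). Direct differentiation gives
$$
\dot e_1=\dot z\,e_2+\dot b\,e_3,\qquad \dot e_2=(1-2q)\dot z\,e_2,\qquad \dot e_3=0.
$$
Hence (7) preserves (6). When (6) holds,
$$
P(q)=h(q)[2m-1+B(1-2q)],\qquad P'(q)=m(1-2q)-2Bh(q).\tag{8}
$$
Along (7), the time derivative of $P(b)$ is
$$
2h(b)\dot m+P'(b)\dot b.\tag{9}
$$

**Step 3: the endpoint is a saddle.** At $y=0$, the equations (6) are a nonsingular linear system in $(B,s,m)$. Its solution satisfies
$$
B=B_0(z),\qquad m=B_0'(z),\qquad s=h(Q)(T'(Q)-B_0)>0,\qquad \beta=\eta(z).
$$
Thus $y=0$, $z=z^*$ is a rest point. Nearby, the solutions of (6) form a smooth surface with coordinates $(y,z)$. Since $\eta'(z^*)>0$, we may use $(y,\beta)$ as coordinates instead.

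At the rest point, $P(q)=2B_0h(q)\Delta>\Delta^2$ by Step 1. Since $P(b)=0$ and $P''=-2$, we also have $-\Delta P'(b)=P(q)+\Delta^2$. By (7) and (9), the linearization in $(y,\beta)$ is
$$
\begin{pmatrix}-P(q)&\Delta\\ P'(b)P(q)&2P(q)\end{pmatrix}.
$$
Its determinant is $P(q)(\Delta^2-P(q))<0$. Its characteristic polynomial is positive at $-P(q)$. The negative eigenvalue $r$ therefore lies in $(-P(q),0)$, and its eigenvector $(\Delta,r+P(q))$ has positive entries.

The stable manifold theorem gives a trajectory that converges to the rest point and, at all sufficiently late times, satisfies
$$
\Delta>0,\qquad y>0,\qquad s>0,\qquad P(q)>0,\qquad P(b)>0.\tag{10}
$$

**Step 4: the trajectory extends backward to $z=-\infty$.** Suppose that (6) holds, that $z<z^*$, and that the inequalities in (10) hold weakly. We claim that the first four are then strict and that $B,m>0$.

- If $\Delta=0$, then $y=v$, and (6) gives $s=m=0$. This implies $P(q)=-q^2<0$. Hence $\Delta>0$.
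- The first equation in (6) and strict convexity give $B>T'(q)>1$. The second then gives $m>0$.
- If $s=0$, the first equation gives $B<T'(b)$ and the third gives $B\ge T'(b)$. Hence $s>0$.
- If $y=0$, then $\beta=\eta(z)<0$. Hence $y>0$.
- If $P(q)=0$, then (8) gives $2P'(q)=1-2q-B<0$. Concavity of $P$ would imply $P(b)<0$. Hence $P(q)>0$.

Let $(\theta,\infty)$ be the largest time interval on which the trajectory exists and satisfies (10). On this interval all five variables increase, and $B,s,m$ are positive.

Suppose $z$ is bounded below there. Since $l>z$, all five variables converge as time decreases to $\theta$. The claim applies to the limit, where $\dot l>0$. The limit is not a rest point, so $\theta$ is finite and the trajectory extends past it. Maximality forces $P(b)=0$ at time $\theta$. Then $\dot m=0$, and $P(q)>0$ implies $P'(b)<0$. By (9), $P(b)$ is negative just after $\theta$, a contradiction. Thus $z\to-\infty$, and so does $l<z+v$.

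The trajectory therefore defines the functions $b(z)$, $B(z)$ and $s(b)$. The function $b$ has the stated properties and maps $(-\infty,z^*]$ onto $(0,Q(z^*)]$. Along the curve, for $z<z^*$,
$$
B'=s'=m,\qquad B''=\frac{P(q)}{\Delta}>0,\qquad s''=\frac{P(b)}{h(b)^2y}>0.
$$

**Step 5: the upper bound.** Let $\hat J$ be the right side of (4). The equations (6) say that its last two pieces have the same value and the same partial derivatives on the curve. At $z^*$ we have $(B,B')\to(B_0,B_0')$, so the first two pieces also agree to first order.

In the learning region, $\hat J$ is affine in $\mu$, and (8) gives
$$
\hat J_{zz}=B''(z)(\mu-q)-P(q)=B''(z)\,(\mu-b(z))\le0.\tag{11}
$$
In the lottery region, $\hat J$ is affine in $z$, and
$$
\hat J_{\mu\mu}=\frac{1-2s'}{h(\mu)}-\frac{(\mu-s)(1-2\mu)}{h(\mu)^2}+s''\,(v+z-c'(\mu)).\tag{12}
$$
The formula for $s''$ reduces (12) to $s''(\mu)(z-b^{-1}(\mu))\le0$. Both inequalities are strict off the curve.

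Together with Step 1, this shows that $\hat J$ is biconcave. It equals $T$ at $\mu=q(z)$ and $\mu=Q(z)$. As $T$ is strictly convex, $\hat J>T$ in the interior of $\mathcal B$. Theorem 1 gives $J\le\hat J$.

**Step 6: the lower bound.** Let $\mathcal O$ be the set of interior points of $\mathcal B$ with $z<z^*$. Outside $\mathcal O$, we have $\hat J=J_1$. Given $(\mu_0,z_1)\in\mathcal O$, put
$$
\bar z=\max\{z_1,b^{-1}(\mu_0)\},\qquad \delta=\frac{z^*-\bar z}{n-1}.
$$
Set $b_1=b(\bar z)$. For $2\le i\le n$, set $z_i=\bar z+(i-1)\delta$ and $b_i=b(z_i)$. This is a staircase for large $n$, because $c'(b(z))-z$ is bounded away from zero on $[\bar z,z^*]$.

Each move of the belief is trivial or stays in the closed learning region, so it preserves the expectation of $\hat J$. In lottery $i$, the function $\hat J(b_i,\cdot)$ is affine up to $z_{i+1}-\delta$. On the remaining interval, (11) gives $|\hat J_{zz}|\le M(b_{i+1}-b_i)$, where $M$ is the finite supremum of $P(q)/\Delta$ on $[\bar z,z^*]$. That lottery lowers the expectation of $\hat J$ by at most $M(b_{i+1}-b_i)\delta^2/2$.

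The plan ends on the boundary of $\mathcal B$, where $\hat J=T$. Summing the losses,
$$
\mathbb E[T(\mu_n)]\ge\hat J(\mu_0,z_1)-M\delta^2/2.\tag{13}
$$
Letting $n\to\infty$ gives $J=\hat J$. ∎

### Proof of Theorem 2

The function $J_1(\mu_0,z)-c^*(z)$ attains its maximum, and Lemma 1 with $n=1$ implements it by a posted price. This proves part 1. If $J=J_1$, as is the case when $v\le\ln3$, that price earns $R_\infty$. Suppose instead that $z^*$ exists.

For part 2, choose $z_1$ to maximize the continuous function $J(\mu_0,z)-c^*(z)$. If $(\mu_0,z_1)\notin\mathcal O$, a posted price is optimal. Otherwise apply (13) and Lemma 1, enlarging $C$ to cover small $n$.

For part 3, suppose a finite mechanism earns $R_\infty$ and no posted price does. By (3), its plan starts at a maximizer and has $\mathbb E[T(\mu_n)]=J(\mu_0,z_1)$. That starting point must lie in $\mathcal O$. Every move must preserve the expectation of $J$, and the plan must end outside $\mathcal O$, since $J>T$ on $\mathcal O$.

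Each nonempty horizontal or vertical section of $\mathcal O$ is an open interval that crosses the curve. By Step 5, it contains a subinterval on which $J$ is strictly concave. A move that leaves the section with probability one puts mass on both sides of it, and so strictly lowers the expectation of $J$. The plan therefore remains in $\mathcal O$ with positive probability after every move, a contradiction.

Finally, fix $\mu_0$ and let $v\to\infty$. At $q=1/4$ we have $B_0\to\infty$, so eventually $z^*$ exists and $q(z^*)>1/4$. Since $J>J_1$ on $\mathcal O$, a posted price can earn $R_\infty$ only if $J_1(\mu_0,z)-c^*(z)$ is maximized at a point outside $\mathcal O$.

On the boundary of $\mathcal B$, this revenue is at most $T(\mu_0)$. If $z\ge z^*$, the price $c^*(z+v)-c^*(z)$ is at most $v$, and the probability of sale is
$$
\frac{\mu_0-q}{Q-q}\le\frac{4\mu_0-1}{3}+o(1).
$$
Because $(4\mu_0-1)/3<\mu_0$, both cases are eventually worse than $z=-\sqrt v$, which earns $\mu_0v(1-o(1))$. ∎

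### Proof of Theorem 3

Given a plan, put $l_i=c'(\mu_i)$. Let $\tilde{\mathbb E}$ denote expectation under the measure with density $\mu_n/\mu_0$, which conditions on a high value. Moves of $z$ keep their conditional distributions under this measure, and $\tilde{\mathbb E}[e^{l_{i-1}-l_i}]=1$. Since $u_+\le e^u$ and $T(\mu)/\mu\le c'(\mu)_++2$,
$$
\tilde{\mathbb E}[(l_{i-1}-l_i)_+]\le1,\qquad \mathbb E[T(\mu_n)]\le\mu_0\,\tilde{\mathbb E}[(l_n)_++2].\tag{14}
$$

**Upper bound for $n$ rounds.** Rescale by $\ell=l/v$ and $\zeta=z/v$, so that the band is $\zeta\le\ell\le\zeta+1$. For $j\ge1$, define
$$
F_j(\ell,\zeta)=\begin{cases}(1+\zeta-\ell)(1+\ell/j)_+^j,&\ell\le0,\\ 1+\zeta,&\ell\ge0.\end{cases}
$$
This function is affine in $\zeta$, and $F_1\ge(1+\zeta)_+$ on the band. We claim that any two points $(\ell,\zeta)$ and $(\ell',\zeta)$ in the band satisfy
$$
F_j(\ell',\zeta)\le F_{j+1}(\ell,\zeta)+(\ell-\ell')_+.\tag{15}
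$$
This is immediate if $\zeta\ge0$. Otherwise, truncate $\ell$ and $\ell'$ from above at zero, so that both are nonpositive. If $\ell'\ge\ell$, then
$$
1+\zeta-\ell'\le(1+\zeta-\ell)(1+\ell-\ell'),
$$
and the inequality of arithmetic and geometric means gives
$$
(1+\ell-\ell')\left(1+\frac{\ell'}j\right)_+^j\le\left(1+\frac{\ell}{j+1}\right)_+^{j+1}.
$$
Together these prove (15). If $\ell'<\ell$, use $F_j(\ell',\zeta)\le F_j(\ell,\zeta)+\ell-\ell'$ and the case just proved.

Now $(\ell_n)_+\le(1+\zeta_n)_+\le F_1(\ell_{n-1},\zeta_n)$. Work backward, using affinity at each move of $\zeta$ and (14)–(15) at each move of $\ell$. This gives
$$
\tilde{\mathbb E}[(\ell_n)_+]\le F_n(\ell_0,\zeta_1)+\frac{n-1}{v}.
$$
Since $c^*\ge0$ and $\zeta_1\le\ell_0<0$,
$$
\frac{R_n}{\mu_0v}\le\left(1+\frac{\ell_0}{n}\right)_+^n+\frac{n+1}{v},\qquad\text{where }\ell_0\to-a.
$$

**Lower bound for $n$ rounds.** We may assume $a<n$. Let $g=|l_0|/n$, and set
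$$
z_i=l_0+(i-1)g-\sqrt v,\qquad c'(b_i)=l_0+ig\ \ (i<n),\qquad b_n=Q(z_n).
$$
For large $v$ this is a staircase. Put $b_0=\mu_0$. A high-value buyer who reaches round $i$ quits with probability at most $q(z_i)/b_{i-1}\le2e^{-\sqrt v}$. For $i<n$, we have $\pi_i=g/(v-\sqrt v)\to a/n$.

He therefore ends at $b_n$ with probability tending to $(1-a/n)^{n-1}$. There $T(b_n)/b_n\ge c'(b_n)=v-g-\sqrt v$. Also $T\ge0$ and $c^*(z_1)\le e^{z_1}=o(\mu_0)$. Lemma 1 gives
$$
\liminf\frac{R_n}{\mu_0v}\ge\left(1-\frac an\right)^n.
$$

**No bound on rounds.** Since $R_\infty\ge R_n$ for every $n$, the lower limit of $R_\infty/(\mu_0v)$ is at least $e^{-a}$. For the upper bound, let $\varepsilon=1/v\le1$ and define
$$
\bar J(\mu,z)=T(\mu)+\mu^{1+\varepsilon}(v+z-c'(\mu)).
$$
On $\mathcal B$, this function is affine in $z$ and lies above $T$. Apply the differentiation formula (12) with $s=\mu^{1+\varepsilon}$, and use $v+z-c'(\mu)\le v$. We obtain
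$$
\mu(1-\mu)^2\,\bar J_{\mu\mu}\le\mu-\mu^\varepsilon\big[2\mu-\mu^2+\varepsilon(1-\mu^2)\big].
$$
The bracket is at least $\mu+\varepsilon(1-\mu)\ge\mu^{1-\varepsilon}$, so the right side is nonpositive. Thus $\bar J$ is biconcave, and Theorem 1 gives
$$
\frac{R_\infty}{\mu_0v}\le\frac{T(\mu_0)}{\mu_0v}+\mu_0^{1/v}\longrightarrow e^{-a}.
$$
For the last statement of the theorem, take $a=n$. ∎

### Proof of Theorem 4

**Implementation.** Fix $(\pi,\sigma)$ and let $S=d^{-1}(\pi d(\sigma_D)+(1-\pi)d(\sigma))$. The ticket price equals $t_1=\pi v+(1-\pi)\sigma-S$, so a buyer who knows that his value is high gets $S$.

A buyer who purchases the ticket at once, and learns optimally if he loses, gets
$$
\pi\mu_0v+(1-\pi)\phi(\sigma)-t_1=S-d(S)=\phi(S).
$$
Learning first and walking away in the absence of news yields at most $\phi(S)$. Learning first and buying the ticket regardless is no better than postponing that learning. The proposed behavior is therefore optimal, and it yields the revenue in (5).

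Let $\Sigma(\sigma)=\phi(\sigma)+(v-\sigma)\phi'(\sigma)$, the total surplus when the buyer learns at the price $v-\sigma$. The revenue in (5) can also be written as
$$
\pi\mu_0v+(1-\pi)\Sigma(\sigma)-\rho\big(\pi d(\sigma_D)+(1-\pi)d(\sigma)\big),\qquad \rho=\phi\circ d^{-1}.\tag{16}
$$
Note that $0\le\rho'<L_0$, because $0\le\phi'<\mu_0$.

**A bound on the buyer's rent.** Fix any mechanism and an optimal strategy with payoff $U$. It suffices to consider pure strategies. Now let $S\ge0$ be the best payoff in this mechanism for a buyer who knows that his value is high. The buyer could learn first and walk away unless news arrives, so $U\ge\phi(S)$. Hence $S-U\le d(S)$, and
$$
U\ge\rho(S-U).\tag{17}
$$

Consider the path on which no news arrives. It is random only through the seller's replies, and it has finitely many realizations. Let $L_i$ be the odds when message $i$ is sent, and let $(x,t)$ be the outcome. Let $\delta_i\ge0$ be the loss that a buyer who knew his value was high would suffer from sending that message instead of his best one, with optimal play afterward. Then $S=\mathbb E[vx-t+\sum_i\delta_i]$.

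Before learning costs, a low-value buyer gets $S-\mathbb E[vx+\sum_i\delta_i]$. A high-value buyer suffers the loss $\delta_i$ only if news has not yet arrived, so he gets $S-\mathbb E[\sum_i\delta_iL_i/L_0]$. Therefore
$$
S-U=\mathbb E\Big[(1-\mu_0)\Big(vx+\sum_i\delta_i(1+L_i)\Big)+K(L_n)\Big].\tag{18}
$$

The buyer can keep the same messages on this path and replace every $L_i$ by $\min\{L_0,L_i+\varepsilon(1+L_i)\}$. The new odds are still nonincreasing in $i$, so the deviation is feasible. It cannot reduce (18). Differentiating at $\varepsilon=0^+$ and using $\delta_i\ge0$ gives
$$
(1-\mu_0)\,\mathbb E\sum_i\delta_i(1+L_i)\ge\mathbb E\big[-K'(L_n)(1+L_n)\,\mathbf 1_{L_n<L_0}\big].
$$

Define the random variable $\sigma=\kappa(1+L_n)/L_n>\sigma_0$ if $L_n<L_0$, and $\sigma=0$ otherwise. In the first case,
$$
-K'(L_n)(1+L_n)+K(L_n)=\sigma(1-D(L_n))+K(L_n)=d(\sigma).
$$
Since $(1-\mu_0)v=d(\sigma_D)$ and $d\ge0$, it follows that
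$$
S-U\ge\mathbb E[x\,d(\sigma_D)+(1-x)d(\sigma)].\tag{19}
$$

**Reduction to two tickets.** Total surplus is at most what it would be if the product were always allocated after news. That quantity is
$$
\mathbb E\big[\Sigma(\sigma)+(\mu_0-D(L_n))vx\big]\le\mathbb E[x\mu_0v+(1-x)\Sigma(\sigma)],
$$
where we used $\Sigma(\sigma)=vD(L_n)-K(L_n)\le vD(L_n)$. By (17) and (19), revenue is at most
$$
\mathbb E[x\mu_0v+(1-x)\Sigma(\sigma)]-\rho\big(\mathbb E[x\,d(\sigma_D)+(1-x)d(\sigma)]\big).
$$

We now change the joint distribution of $(x,\sigma)$ in three ways, none of which lowers this expression.

1. Set $x=1$ whenever $\sigma>\sigma_D$. This raises the first term and lowers the argument of $\rho$.
2. Set $x=1$ whenever $\sigma=0$. Per unit of mass, the first term rises by $\mu_0v$ and $\rho$ rises by at most $L_0(1-\mu_0)v=\mu_0v$.
3. Replace the remaining values $\sigma\in[\sigma_0,\sigma_D]$ by the single value that preserves $\mathbb E[(1-x)d(\sigma)]$. Jensen's inequality applies because $\Sigma$ is concave as a function of $d$: its slope
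$$
\frac{\Sigma'(\sigma)}{d'(\sigma)}=\frac{\kappa(v-\sigma)}{\sigma(\sigma-\kappa)}
$$
is decreasing on this interval.

The result has the form (16), with $\pi=\mathbb E[x]$. This proves (5).

Finally, suppose deterrence ties with the best free-return price $v-\sigma$. Then $\sigma<\sigma_D$, because $\phi'<1$. Taking $\pi=1/2$ adds $G(1/2,\sigma)>0$ to their common revenue. Both (5) and the best posted-price revenue are continuous in $\mu_0$, so the strict inequality holds at nearby priors. ∎
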